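\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The DSFF for Gaussian band matrices]{The Dissipative Spectral Form Factor for Gaussian Band Matrices: Altshuler--Shklovskii Laws and the Thouless Time}
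\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the connected \emph{Dissipative Spectral Form Factor} (DSFF) of non-Hermitian band matrices of bandwidth $W$ on a $d$-dimensional torus of side $L$. The entries are independent complex Gaussians whose variances are comparable to a large inverse power of the distance. The results hold for times $1\le|\tau|\le W^c$ and for all volumes $W\le L\le \exp(W^c)$, where $c>0$ is small. In this window the quadratic Ginibre ramp appears only after a Thouless time, of order $L/W$, $(L/W)\sqrt{\log(L/W)}$ and $(L/W)^{6/5}$ in dimensions $1$, $2$ and $3$. At earlier large times the connected DSFF is proportional to $|\tau|$, $\log|\tau|$ and $|\tau|^{-1/2}$, with explicit constants. If the edge of the spectrum is filtered out, the early law is $|\tau|^{2-d}$ and the Thouless time is $L/W$ in every dimension, and we obtain the whole crossover. These are non-Hermitian counterparts of the Altshuler--Shklovskii formulas.
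\end{abstract}

\maketitle

\section{Introduction}

Open quantum systems are described by non-Hermitian operators. When such a system is chaotic, its complex eigenvalues are expected to be correlated like those of a Ginibre matrix \cite{GHS}. Li, Prosen and Chan \cite{LPC} proposed to test this on all spectral scales by means of the \emph{Dissipative Spectral Form Factor} (DSFF). For a random matrix with eigenvalues $\sigma_1,\dots,\sigma_N$ and a complex time $\tau$, it is defined by
\[
K(\tau):=\frac{\E|Z(\tau)|^2}{N^2},\qquad Z(\tau):=\sum_{j=1}^N e^{i\tau\cdot\sigma_j},\qquad \tau\cdot z:=\Re(\bar\tau z).
\]
The disconnected component $N^{-2}|\E Z(\tau)|^2$ depends only on the mean density. The correlations are carried by the connected component
\[
K_c(\tau):=N^{-2}\,\Var\, Z(\tau).
\]
For the complex Ginibre ensemble $N^2K_c(\tau)\approx|\tau|^2/4$ when $1\ll|\tau|\ll\sqrt N$, and this quadratic \emph{ramp} serves as a signature of dissipative chaos. Cipolloni and Grometto \cite{CG} treated $Z(\tau)$ as a linear statistic. From the central limit theorem of \cite{CES} they derived, for complex i.i.d.\ matrices and times bounded by a power of $N$, the expression
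\begin{equation}\label{eq:CG}
\frac{|\tau|^2}{4}+\frac12\sum_{k\in\ZZ}|k|J_k(|\tau|)^2
\end{equation}
for $N^2K_c(\tau)$, plus a fourth cumulant term which vanishes for Gaussian entries. Here $J_k$ is the Bessel function. They expect the ramp to depend on the symmetry class only. The DSFF of the elliptic Ginibre ensemble is analyzed in \cite{ABO}.

All these models are of mean-field type. A physical system is extended in space, and it can look like a random matrix only after a \emph{Thouless time}. For a Hermitian diffusive system of size $L$ and mean free path $W$ in dimension $d$, Altshuler and Shklovskii \cite{AS} predicted that this time is $(L/W)^2$, and that before it the linear ramp is replaced by the power $t^{1-d/2}$. Erd\H{o}s and Knowles \cite{EK} proved the corresponding formulas for mesoscopic statistics of Hermitian band matrices. In dissipative systems a delayed onset of the ramp has been seen numerically \cite{GSV,LYPC}. We are not aware of an earlier derivation of the Thouless time of the DSFF in a diffusive model, or of the law which precedes it.

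In this paper we find both for complex Gaussian band matrices with rapid power-law decay (Assumption~\ref{ass}). We allow every dimension, every volume $W\le L\le\exp(W^c)$, and times $1\le|\tau|\le W^c$, with a small $c>0$. Let $S$ be the matrix of variances and $n:=(L/W)^d$. Our main formula (Theorem~\ref{thm:main}) reads
\begin{equation}\label{eq:intro}
N^2K_c(\tau)\approx\sum_{a+b\ge1}(a+b)\,J_{a+b}(|\tau|)^2\;\E\Tr S^{T_{ab}},
\end{equation}
where $a,b\ge0$ and $T_{ab}$ is an explicit random integer of size $(a+1)(b+1)$. Thus the DSFF is a mixture of return probabilities of the random walk with transition matrix $S$. When $S_{ij}=1/N$ all the traces equal one, and \eqref{eq:intro} reduces to \eqref{eq:CG}. For large $|\tau|$ in our window, \eqref{eq:intro} gives the first five rows of the following table (Corollary~\ref{cor}). The last row concerns the DSFF of the bulk eigenvalues (Theorem~\ref{thm:bulk}).
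\begin{center}\medskip
\begin{tabular}{l|l|l}
 & order of $N^2K_c$ before the Thouless time & Thouless time\\ \hline
$d=1$ & $n|\tau|$ & $n$\\
$d=2$ & $n\log|\tau|$ & $(n\log 2n)^{1/2}$\\
$d=3$ & $n|\tau|^{-1/2}$ & $n^{2/5}$\\
$d=4$ & $n|\tau|^{-1}\log|\tau|$ & $(n\log 2n)^{1/3}$\\
$d\ge5$ & $n|\tau|^{-1}$ & $n^{1/3}$\\ \hline
bulk, any $d$ & $n|\tau|^{2-d}$ & $n^{1/d}=L/W$
\end{tabular}\medskip
\end{center}
After the Thouless time the ramp is that of the Ginibre ensemble. The table reflects two diffusion times in \eqref{eq:intro}. Terms with $a$ and $b$ of order $|\tau|$ probe the walk at time $|\tau|^2$ and produce the bulk law. Terms with $a$ or $b$ bounded probe it at time at most of order $|\tau|$, and they dominate for $d\ge3$. In particular, in three dimensions the onset of the ramp of the unfiltered DSFF is decided by the edge of the spectrum.

Fluctuations of non-Hermitian eigenvalues are well understood for Ginibre and i.i.d.\ matrices \cite{RV,CES,CESmeso,CEK}. For band matrices, the circular law is studied in \cite{JJLO,Han,HS}, and Jana \cite{Jana} proved a central limit theorem for fixed analytic test functions. Plane waves are not analytic, and here their frequency grows. We therefore use Girko's formula, and must control the small singular values of $X-z$ at the precision of the fluctuations. In \cite{CES} this is done with optimal local laws and Dyson Brownian motion. Such tools are not at our disposal in volumes much larger than any power of $W$.

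We use instead the weak Ginibre component which our matrices contain in every box. For a Ginibre matrix we prove estimates that are uniform over all deterministic deformations (Section~\ref{sec:apriori}), so the rest of the system may be treated as an arbitrary boundary condition. We then show that a small resampling of the entries hardly changes a linear statistic (Section~\ref{sec:high}). What remains is computed box by box, and an entropy inequality for the Dyson equation shows that the boundary condition is forgotten (Section~\ref{sec:low}).

Several ingredients come from earlier work. The reduction to a linear statistic is that of \cite{CG}. The kernel $-\log P_\lambda$ of Section~\ref{sec:DSFF} was found by Bourgade, Cipolloni and Huang \cite{BCH} as the two-time covariance of the Ginibre dynamics; here it appears once for each eigenvalue $\lambda$ of $S$. The idea of trading Gaussian noise for a regularization of the determinant is also used there. The identity \eqref{eq:spherical} is a matrix version of a device of Haagerup and Schultz \cite{HSch}. We also rely on the comparison of Gaussian matrices with their free models due to Bandeira, Boedihardjo and van Handel \cite{BBH}.

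\subsection{Notation and Conventions}
The constants $c,C>0$ depend only on $d,\alpha,C_0$ from Assumption~\ref{ass} and may change from line to line. The bandwidth $W$ is always sufficiently large. We write $f\lesssim g$ if $f\le Cg$, $f\sim g$ if $f\lesssim g\lesssim f$, and $f\preceq g$ if $f\le C(\log N)^Cg$. The relations $f\approx g$ and $f\ll g$ mean $f/g\to1$ and $f/g\to0$ as $W\to\infty$. The open unit disk is $\D$, and $d^2z$ is Lebesgue measure. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\tr$ is the normalized trace. The submatrix of $Y$ with rows in $Q$ and columns in $Q'$ is $Y_{QQ'}$, and $Y_Q:=Y_{QQ}$. For a matrix made of $2\times2$ blocks, this notation applies to each block. A Ginibre matrix of size $m$ has i.i.d.\ centered complex Gaussian entries of variance $1/m$. We write $\E_g$ and $\Var_g$ when only $g$ is integrated.

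\section{Main Results}

Let $W\le L$ be integers and $\TT:=(\ZZ/L\ZZ)^d$. We represent the points of $\TT$ in $(-L/2,L/2]^d$, and $|x|$ is the maximum norm. Set
\[
N:=L^d,\qquad M:=W^d,\qquad n:=N/M.
\]

\begin{assumption}\label{ass}
The matrix $X=(X_{ij})_{i,j\in\TT}$ has independent centered complex Gaussian entries with $\E X_{ij}^2=0$ and $\E|X_{ij}|^2=S_{ij}=s(i-j)$. The function $s$ is even, $\sum_xs(x)=1$, and for some fixed $\alpha\ge10d$ and $C_0\ge1$,
\[
C_0^{-1}\le M\,(1+|x|/W)^{\alpha}\,s(x)\le C_0,\qquad x\in\TT.
\]
\end{assumption}

The diffusion matrix and the effective volume are
\[
\Sigma:=W^{-2}\sum_xs(x)\,xx^{T},\qquad \tilde n:=n/\sqrt{\det\Sigma}\sim n.
\]
For integers $a,b\ge0$ with $a+b\ge1$, let $T_{ab}$ be the random variable with values in $\{a+b+2j:j\ge0\}$ such that
\begin{equation}\label{eq:T}
\Prob(T_{ab}\le a+b+2j)=\frac{(a+j)!\,(b+j)!}{j!\,(a+b+j)!}=\prod_{i=1}^a\frac{j+i}{b+j+i}.
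\end{equation}
Let $h_{ab}(\lambda):=\E\lambda^{T_{ab}}$ be its generating function.

\begin{theorem}\label{thm:main}
There is $c>0$ such that the following holds. Let $X$ satisfy Assumption~\ref{ass}, with $W\le L\le\exp(W^c)$. Then, uniformly in $1\le|\tau|\le W^c$,
\begin{equation}\label{eq:main}
N^2K_c(\tau)=\big(1+O(W^{-c})\big)\sum_{a,b\ge0,\ a+b\ge1}(a+b)\,J_{a+b}(|\tau|)^2\,\Tr h_{ab}(S),
\end{equation}
and $N^{-1}\E Z(\tau)=2J_1(|\tau|)/|\tau|+O(W^{-c})$.
\end{theorem}

To describe \eqref{eq:main} at large times, define $\psi_d(x)$ and $\tau_{\rm Th}$ by
\[
\begin{array}{c|ccccc}
d&1&2&3&4&\ge5\\ \hline
\psi_d(x)&x&\log x&x^{-1/2}&x^{-1}\log x&x^{-1}\\
\tau_{\rm Th}&n&(n\log 2n)^{1/2}&n^{2/5}&(n\log 2n)^{1/3}&n^{1/3}
\end{array}
\]

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $1\ll|\tau|\le W^c$. Then
\[
N^2K_c(\tau)\sim|\tau|^2+n\,\psi_d(|\tau|).
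\]
If $|\tau|\gg\tau_{\rm Th}$, then $N^2K_c(\tau)\approx|\tau|^2/4$. If $|\tau|\ll\tau_{\rm Th}$, then $N^2K_c(\tau)\gg|\tau|^2$, and for $d\le3$
\begin{equation}\label{eq:AS}
N^2K_c(\tau)\approx\tilde n\times
\begin{cases}
\frac14\,|\tau|,& d=1,\\[2pt]
\frac1{4\pi}\log|\tau|,& d=2,\\[2pt]
\frac{\Gamma(1/4)^2}{2\pi^3}\,|\tau|^{-1/2},& d=3.
\end{cases}
\end{equation}
\end{corollary}

The laws \eqref{eq:AS} depend on the profile only through $\det\Sigma$. Our second theorem removes the edge of the spectrum by a filter. Put
\[
\Theta(x):=\int_0^\infty e^{-y-x^2/(4y)}\,dy,
\]
which is $x$ times the modified Bessel function of the second kind of order one.

\begin{theorem}\label{thm:bulk}
Fix a real nonzero $\chi\in C_c^\infty(\D)$, and let $K^\chi_c(\tau):=N^{-2}\,\Var\sum_j\chi(\sigma_j)e^{i\tau\cdot\sigma_j}$. In the setting of Theorem~\ref{thm:main}, for $1\ll|\tau|\le W^c$,
\begin{equation}\label{eq:bulk}
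N^2K^\chi_c(\tau)\approx\frac{|\tau|^2}{4\pi}\int_\D\chi(z)^2\sum_{k\in\ZZ^d}\Theta\Big(\frac{2\pi W|\tau|}{L}\sqrt{(1-|z|^2)\,k\cdot\Sigma k}\Big)\,d^2z.
\end{equation}
In particular, in every dimension,
\[
N^2K^\chi_c(\tau)\approx
\begin{cases}
\displaystyle\frac{\Gamma(1+d/2)}{4\pi^{1+d/2}}\;\tilde n\,|\tau|^{2-d}\int_\D\frac{\chi(z)^2\,d^2z}{(1-|z|^2)^{d/2}},&|\tau|\ll L/W,\\[10pt]
\displaystyle\frac{|\tau|^2}{4\pi}\int_\D\chi(z)^2\,d^2z,&|\tau|\gg L/W.
\end{cases}
\]
\end{theorem}

\begin{remark}
The exponent $c$ is small. We do not reach the dip or the Heisenberg time, and our statements about the ramp concern the connected component. The Thouless time lies in our window when $L/W$ is at most a small power of $W$. For larger volumes, the laws preceding it hold at all large times in the window. The proof uses that the entries are complex Gaussian. It also uses the lower bound on $s$, so compactly supported profiles are not covered.
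\end{remark}

\section{Asymptotics of the DSFF: Proof of Theorems~\ref{thm:main} and~\ref{thm:bulk}}\label{sec:DSFF}

The eigenvalues of $S$ are $\lambda_p:=\sum_xs(x)\cos(p\cdot x)$, where $p\in\frac{2\pi}L\ZZ^d\cap(-\pi,\pi]^d$. Since $s\gtrsim1/M$ on a cube of side $W$, and $s$ has a fourth moment of order $W^4$,
\begin{equation}\label{eq:symbol}
1-|\lambda_p|\gtrsim\min(1,W^2|p|^2),\qquad 1-\lambda_p=\tfrac12W^2p\cdot\Sigma p+O(W^4|p|^4).
\end{equation}
Moreover $\sum_p\lambda_p\sim\sum_p\lambda_p^2\sim n$.

Let $z^\sharp:=z$ for $|z|\le1$ and $z^\sharp:=1/\bar z$ otherwise. For $-1<\lambda\le1$ define
\begin{align*}
P_\lambda(z,w)&:=|1-\lambda z^\sharp\overline{w^\sharp}|^2-\lambda^2(1-|z|^2)_+(1-|w|^2)_+,\\
\mathcal V_\lambda(f)&:=-\frac1{16\pi^2}\iint\Delta f(z)\,\overline{\Delta f(w)}\,\log P_\lambda(z,w)\,d^2z\,d^2w.
\end{align*}
We have $P_\lambda\ge|\lambda z^\sharp-w^\sharp|^2$ everywhere, and
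\begin{equation}\label{eq:Pin}
P_\lambda(z,w)=|\lambda z-w|^2+(1-\lambda^2)(1-|w|^2),\qquad z,w\in\D.
\end{equation}
The probabilistic input is the following estimate, proved in Sections~\ref{sec:var}--\ref{sec:low}. Its error is a power of $W$ per unit volume, which allows the frequency and the volume to grow independently.

\begin{proposition}\label{prop}
There is $c>0$ such that, under Assumption~\ref{ass} and for $W\le L\le\exp(W^c)$, every $f\in C_c^\infty(4\D)$ with $\|\Delta f\|_\infty\le1$ satisfies
\[
\Var\sum_jf(\sigma_j)=\sum_p\mathcal V_{\lambda_p}(f)+O(nW^{-c}),\qquad
\frac1N\E\sum_jf(\sigma_j)=\frac1\pi\int_\D f\,d^2z+O(W^{-c}).
\]
Moreover $\Prob(\|X\|>3)\le\exp(-W^{1/3})$.
\end{proposition}

The forms $\mathcal V_\lambda$ can be diagonalized simultaneously. We prove this at the end of the section.

\begin{lemma}\label{lem:diag}
For $f\in C_c^\infty(\CC)$ and $k=a+b\ge1$, put
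\[
f_{ab}:=\frac1{\pi(k-1)!}\int_\D(\partial^a\bar\partial^bf)(z)\,(1-|z|^2)^{k-1}\,d^2z.
\]
Then $\mathcal V_\lambda(f)=\sum_{a+b\ge1}(a+b)\,h_{ab}(\lambda)\,|f_{ab}|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be $e^{i\tau\cdot z}$ times a fixed cutoff in $C_c^\infty(4\D)$ which equals one on $3\D$. The cutoff changes the mean and the variance by $O(N^2\exp(-W^{1/3}))$, and $\|\Delta f\|_\infty\lesssim|\tau|^2$. Sonine's integral
\[
\int_\D e^{i\tau\cdot z}(1-|z|^2)^{k-1}\,d^2z=\pi(k-1)!\,(2/|\tau|)^kJ_k(|\tau|)
\]
gives $|f_{ab}|=|J_{a+b}(|\tau|)|$. So Proposition~\ref{prop} and Lemma~\ref{lem:diag} give the mean, and they give \eqref{eq:main} with an additive error $O(n|\tau|^4W^{-c})$. All terms of the series are nonnegative. Those with $(a,b)=(1,0)$ and $(2,0)$ sum to at least $cn(J_1^2+J_2^2)\gtrsim n/|\tau|$. After decreasing $c$, the error is therefore multiplicative.
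\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:symbol} and $\sum_p\lambda_p^2\lesssim n$,
\[
\Tr S^t=\sum_{p\in\frac{2\pi}L\ZZ^d}e^{-tW^2p\cdot\Sigma p/2}+O(nt^{-d/2-1}),\qquad t\ge1.
\]
The Gaussian sum is at least $1$ and equals $1+O(nt^{-d/2})$. By Poisson summation it is at least $\tilde n(2\pi t)^{-d/2}$ and equals $\tilde n(2\pi t)^{-d/2}+O(1)$. For bounded $t$ we also have $\Tr S^t\gtrsim n$, so $\Tr S^t\sim1+nt^{-d/2}$ for all $t\ge1$.

Write $x=|\tau|$, let $v$ be the series in \eqref{eq:main}, and put
\[
w_d:=\sum_{k\ge1}k\,e_kJ_k(x)^2,\qquad e_k:=\sum_{a+b=k}\E\, T_{ab}^{-d/2}.
\]
The identity $\sum_{k\in\ZZ}J_k(x)^2e^{ik\vartheta}=J_0(2x\sin(\vartheta/2))$ shows that $\sum_kJ_k(x)^2\delta_{k/x}$ is a probability measure with second moment $1/2$. It also shows that this measure tends to the arcsine law on $[-1,1]$. In particular $\sum_{k\ge1}k(k+1)J_k(x)^2=x^2/4+O(x)$. Hence
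\begin{equation}\label{eq:three}
v\sim x^2+nw_d,\qquad v=\frac{x^2}4+O(x+nw_d),\qquad v=\frac{\tilde n\,w_d}{(2\pi)^{d/2}}+O(x^2+nw_{d+2}).
\end{equation}

The product in \eqref{eq:T} lies between $e^{-ab/(j+1)}$ and $e^{-ab/(a+b+j)}$. Therefore $\E T_{ab}^{-d/2}\sim(a+b+ab)^{-d/2}$. Also, as $\min(a,b)\to\infty$, the variable $2ab/T_{ab}$ converges with all its moments to a standard exponential. Summing over $a+b=k\to\infty$ gives $e_k\to(\pi/2)^{3/2}$ for $d=1$, and $e_k\approx k^{-1}\log k$ for $d=2$.

For fixed $a$ and $b\to\infty$, \eqref{eq:T} shows that $T_{ab}/b$ converges in law to $1+2Y_a$, where $\Prob(Y_a\le y)=(y/(1+y))^a$. Here $Y_0=0$ and $\sum_{a\ge1}\Prob(Y_a\le y)=y$. For $d\ge3$, dominated convergence thus gives
\[
k^{d/2}e_k\to2\Big(1+\int_0^\infty(1+2y)^{-d/2}dy\Big)=\frac{2(d-1)}{d-2}.
\]
We combine this with the arcsine limit and the classical bound $J_k(x)^2\lesssim1/x$ for $k\le x/2$:
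\[
w_1\approx\Big(\frac\pi2\Big)^{3/2}\frac x\pi,\qquad w_2\approx\frac{\log x}2,\qquad
w_3\approx\frac4{\pi\sqrt x}\int_0^1\frac{dy}{\sqrt{y(1-y^2)}}=\frac{\sqrt2\,\Gamma(1/4)^2}{\pi^{3/2}\sqrt x}.
\]
The same bound gives $w_d\lesssim\psi_d(x)$ for $d\ge4$. The reverse inequality holds because $J_k(x)^2+J_{k+1}(x)^2\gtrsim1/x$ for $k\le x^{1/3}$, by Hankel's expansion. Substitution in \eqref{eq:three} proves all the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Constants may now depend on $\chi$. Write
\[
f(z):=\chi(z)e^{i\tau\cdot z}=\int\hat\chi(\xi)\,e^{i(\tau+\xi)\cdot z}\,d^2\xi.
\]
Clearly $\mathcal V_0=0$. For $\lambda\ne0$ let $\varrho^2:=(1-\lambda^2)(1-|w|^2)/\lambda^2$. By \eqref{eq:Pin}, $\frac1{4\pi}\Delta_z\log P_\lambda$ coincides in $\D$ with the probability density $\varrho^2\pi^{-1}(|z-w/\lambda|^2+\varrho^2)^{-2}$, understood as a point mass if $\lambda=1$. Its Fourier transform is $e^{i\xi\cdot w/\lambda}\Theta(\varrho|\xi|)$. So
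\begin{equation}\label{eq:fourier}
\mathcal V_\lambda(f)=-\frac1{4\pi}\iint\overline{\Delta f(w)}\,\hat\chi(\xi)\,e^{i(\tau+\xi)\cdot w/\lambda}\,\Theta(\varrho|\tau+\xi|)\,d^2\xi\,d^2w.
\end{equation}
Split the integral at $|\xi|=|\tau|/2$. The rapid decay of $\Theta$ and $\hat\chi$, and the bound $\int\Theta(\varrho|\xi|)d^2\xi\lesssim\varrho^{-2}$, give
\[
|\mathcal V_\lambda(f)|\lesssim\lambda^2|\tau|^2\big(1+|\tau|\sqrt{1-\lambda^2}\big)^{-d-1}.
\]
Fix $A\ge1$. By \eqref{eq:symbol}, the momenta with $W|p||\tau|>A$ contribute $O(A^{-1}n|\tau|^{2-d})$ to $\sum_p\mathcal V_{\lambda_p}(f)$. For the other momenta $1-\lambda_p=O(A^2|\tau|^{-2})$, and \eqref{eq:fourier} gives, uniformly,
\[
\mathcal V_{\lambda_p}(f)\approx\frac{|\tau|^2}{4\pi}\int\chi(w)^2\,\Theta\Big(W|\tau|\sqrt{(1-|w|^2)\,p\cdot\Sigma p}\Big)\,d^2w.
\]
The right side of \eqref{eq:bulk} is of order $|\tau|^2+n|\tau|^{2-d}$, and its terms with $p=2\pi k/L$, $W|p||\tau|>A$ also sum to $O(A^{-1}n|\tau|^{2-d})$. We let $A\to\infty$ and apply Proposition~\ref{prop}, whose error $O(n|\tau|^4W^{-c})$ is negligible after decreasing $c$. This proves \eqref{eq:bulk}. If $|\tau|\gg L/W$, only $k=0$ contributes. If $|\tau|\ll L/W$, the sum is a Riemann sum, and $\int_{\mathbf R^d}\Theta(\sqrt{k\cdot k})\,dk=(4\pi)^{d/2}\Gamma(1+d/2)$.
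\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
We may assume $|\lambda|<1$, since both sides are continuous as $\lambda\uparrow1$. Write
\[
-\log P_\lambda=-\log|1-\lambda z^\sharp\overline{w^\sharp}|^2+\mathcal G_\lambda(z,w),
\]
where $\mathcal G_\lambda$ vanishes outside $\D\times\D$. The function $(z^\sharp)^k$ is harmonic off the unit circle, and its radial derivative jumps there by $-2kz^k$. Hence the first term contributes $\sum_{k\ge1}k\lambda^k(|\hat f(k)|^2+|\hat f(-k)|^2)$, where $\hat f$ denotes the Fourier coefficients on the circle. Integration by parts gives $f_{k0}=\hat f(k)$ and $f_{0k}=\hat f(-k)$. This accounts for the terms with $ab=0$.

For $a,b\ge1$ and $k=a+b$, consider the generalized Zernike polynomials
\[
\varphi_{ab}:=\frac{\partial^{b-1}\bar\partial^{a-1}(1-|z|^2)^{k-1}}{(k-1)!}=(-1)^{k-1}\frac{(k-1)!}{a!\,b!}z^a\bar z^b+\cdots,
\]
where the omitted monomials are $z^{a-j}\bar z^{b-j}$, $j\ge1$. They form a basis of the polynomials vanishing on the circle. With $\langle f,\varphi\rangle:=\frac1{4\pi}\int_\D\nabla f\cdot\nabla\bar\varphi$, integration by parts gives
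\[
\langle f,\varphi_{ab}\rangle=-\frac1{4\pi}\int_\D\Delta f\,\overline{\varphi_{ab}}=(-1)^{k-1}f_{ab}.
\]
It follows that the $\varphi_{ab}$ are orthogonal, with squared norm $1/k$. The operator $\mathcal L:=-(1-|z|^2)\partial\bar\partial$ is symmetric on their span, and $\mathcal Lz^a\bar z^b=ab(z^a\bar z^b-z^{a-1}\bar z^{b-1})$. Being symmetric and triangular, it is diagonal: $\mathcal L\varphi_{ab}=ab\,\varphi_{ab}$. By \eqref{eq:Pin} and symmetry,
\[
\mathcal L_z\mathcal G_\lambda=\frac{\lambda^2(1-\lambda^2)(1-|z|^2)(1-|w|^2)}{P_\lambda^2}=\mathcal L_w\mathcal G_\lambda.
\]
The Taylor coefficients of $\mathcal G_\lambda$ in $\lambda$ are polynomials on $\D\times\D$. They vanish if $|z|=1$ or $|w|=1$, and are invariant under joint rotations. Since the pair $(a-b,ab)$ determines $(a,b)$, we obtain, coefficient by coefficient in $\lambda$,
\[
\mathcal G_\lambda(z,w)=\sum_{a,b\ge1}\gamma_{ab}(\lambda)\,\varphi_{ab}(z)\overline{\varphi_{ab}(w)}.
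\]
It remains to show that $\gamma_{ab}=kh_{ab}$. Divide by $1-|w|^2$ and let $w\to1$. Since $\varphi_{ab}(w)/(1-|w|^2)\to(-1)^k$, we get
\[
\zeta(z):=\frac{\lambda^2(1-|z|^2)}{|1-\lambda z|^2}=\sum_{a,b\ge1}(-1)^k\gamma_{ab}\,\varphi_{ab}(z),
\]
and so $\gamma_{ab}=-k\zeta_{ab}$. The only monomials contributing to $\zeta_{ab}$ are $z^{a+j}\bar z^{b+j}$, $j\ge0$, and their coefficients in $\zeta$ are $-(1-\lambda^2)\lambda^{k+2j}$. By a beta integral, $(z^{a+j}\bar z^{b+j})_{ab}$ is the probability in \eqref{eq:T}. Thus
\[
\gamma_{ab}=k(1-\lambda^2)\sum_{j\ge0}\lambda^{k+2j}\,\Prob(T_{ab}\le k+2j)=k\,h_{ab}(\lambda).\qedhere
\]
\end{proof}

\section{Variance of Linear Statistics: Proof of Proposition~\ref{prop}}\label{sec:var}

From now on $f$ is as in Proposition~\ref{prop}, $|z|\le4$, and $L\le\exp(W^c)$ with $c$ small. For a square matrix $Y$ and $\eta\ge0$ put
\[
H(Y):=\begin{pmatrix}0&Y\\-Y^*&0\end{pmatrix},\qquad G_\eta(Y):=(\eta+H(Y))^{-1},\qquad U_\eta(Y):=\log\det(\eta^2+Y^*Y).
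\]
We denote the blocks of $G=G_\eta$ by $G^{ab}$, $a,b\in\{1,2\}$, and set $R_\eta:=G^{21}=-(G^{12})^*$. Thus $R_0=Y^{-1}$. For $\eta>0$ we have $\|G\|\le1/\eta$, and $G^{11}$, $G^{22}$ are positive with equal traces. With $\partial_{ij}:=\partial/\partial Y_{ij}$,
\[
\partial_{ij}U_\eta=(R_\eta)_{ji},\qquad \bar\partial_{ij}\partial_{ij}U_\eta=G^{11}_{ii}G^{22}_{jj},\qquad\partial_\eta U_\eta=2\Tr G^{11}.
\]
When the argument is omitted, it is $Y=X-z$. Define
\[
F_\eta:=\frac1{4\pi}\int\Delta f(z)\,U_\eta(X-z)\,d^2z.
\]
Girko's formula states that $F_0=\sum_jf(\sigma_j)$.

We realize $X$ as $X_1$, where the entries of $X_t$ are independent complex Brownian motions with variances $tS_{ij}$. For a real square integrable function $\Phi(X)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\Var\,\E[\Phi\,|\,X_t]=2\int_0^t\sum_{i,j}S_{ij}\,\E\big|\partial_{ij}\E[\Phi\,|\,X_{t'}]\big|^2\,dt'.
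\end{equation}
We also use its polarized form and the Poincar\'e inequality $\Var\,\Phi\le2\sum S_{ij}\E|\partial_{ij}\Phi|^2$, for $X$ and for other Gaussian matrices. Note that $1/(R_0)_{ji}$ is the sum of $X_{ij}$ and an independent variable, so
\begin{equation}\label{eq:crude}
\E\|R_0\|_2^{3/2}\le N^C.
\end{equation}
In particular $\partial_{ij}\E[U_0|X_t]=\E[(R_0)_{ji}|X_t]$ for $t<1$.

The proposition follows from three lemmas. The first treats the regularized statistic. For $0<\eta\le1$, let $q>0$ be the solution of $\eta/q+(q^2+|z|^2)^{-1}=1$, and put
\[
u:=\frac1{q^2+|z|^2},\qquad \mathsf m:=(q+H(-z))^{-1}=u\begin{pmatrix}q&z\\-\bar z&q\end{pmatrix},\qquad q_0:=\sqrt{(1-|z|^2)_+}.
\]
Then $q_0<q\le2$, $u\le1-\eta/2$, and $(q-q_0)^3\le q(q^2+|z|^2-1)\lesssim\eta$. Hence
\begin{equation}\label{eq:q}
|q-q_0|+|uq-q_0|+|uz-z^\sharp|\lesssim\eta^{1/3}.
\end{equation}

\begin{lemma}\label{lem:reg}
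Let $W^{-c}\le\eta\le1$ and $0\le t\le1$. Then
\begin{enumerate}
\item[(a)] $\E\|(G_\eta)_{ii}-\mathsf m\|^2\lesssim\eta^{-C}/M$ for all $i\in\TT$;
\item[(b)] $0\le\E(U_\eta-U_0)\preceq N\eta$;
\item[(c)] $\big|\Var\,\E[F_\eta|X_t]-\sum_p\mathcal V_{\lambda_p}(f)\big|\preceq n(\eta+1-t)^{1/6}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:high}
If $W^{-c}\le\eps\le c$, then $\E\big|F_0-\E[F_0|X_{1-\eps}]\big|^2\preceq n\eps^c$.
\end{lemma}

For the third lemma we fix the parameters
\begin{equation}\label{eq:param}
r:=\lfloor W^{c_0}\rfloor,\qquad \eps:=r^{-1/2},\qquad \ell:=r^{C_1},\qquad \eta:=\ell^{-C_2}.
\end{equation}
We choose first a large integer $C_1$, then a large $C_2$, and then a small $c_0$.

\begin{lemma}\label{lem:low}
With the parameters \eqref{eq:param}, $\Var\,\E[F_0-F_\eta|X_{1-\eps}]\preceq nr^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
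Use \eqref{eq:param}. Lemma~\ref{lem:reg}(c) at $t=1$ and $t=1-\eps$ gives $\E|F_\eta-\E[F_\eta|X_{1-\eps}]|^2\preceq n\eps^{1/6}$. With Lemmas~\ref{lem:high} and~\ref{lem:low}, we get $\Var(F_0-F_\eta)\preceq nW^{-c}$. Next, $\mathcal V_\lambda(f)$ is a bounded multiple of $\lambda$, independent of $\lambda$, plus $O(\lambda^2)$. So $\sum_p\mathcal V_{\lambda_p}(f)\lesssim n$, and the variance formula follows from (c). The powers of $\log N$ are absorbed by decreasing $c$.

By (b), $|\E F_0-\E F_\eta|\preceq N\eta$. By (a) and \eqref{eq:q}, $N^{-1}\partial_z\E U_\eta=-\E\tr R_\eta=\overline{z^\sharp}+O(\eta^{1/3})$. Since $\bar\partial\,\overline{z^\sharp}=\mathbf 1_\D$, integration by parts gives the mean. The bound on $\|X\|$ is in Lemma~\ref{lem:null} below.
\end{proof}

\section{A Priori Estimates}\label{sec:apriori}

\subsection{An arbitrarily deformed Ginibre matrix}
Let $g$ be a Ginibre matrix of size $m\ge2$. Let $B$ be any deterministic matrix of the same size, with singular value decomposition $B=O_1\diag(b_k)O_2^*$, $b_1\le\dots\le b_m$. Put
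\begin{gather*}
\phi(B):=\E\,U_0(B+g),\qquad \Psi(B):=\E(B+g)^{-1},\\
\mathsf h_B(y):=\tr(B^*B+y)^{-1},\qquad y_B:=\min\{y\ge1/m:\mathsf h_B(y)\le1\}\le1.
\end{gather*}
The derivative of $\phi$ in the direction $V$ is $2\Re\Tr\Psi(B)V$.

\begin{lemma}\label{lem:gin}
The following hold with absolute constants.
\begin{enumerate}
\item[(i)] $\Psi(B)=O_2\diag(b_k\kappa_k)O_1^*$, where $0\le\kappa_k\le\min(b_k^{-2},8m/k)$. If $y>0$ and $\mathsf h_B(y)>1$, then $\kappa_k\le2/(y(\mathsf h_B(y)-1))$. In particular $\|\Psi(B)\|^2\le\max_k\kappa_k$ and $\|\Psi(B)\|_2^2\lesssim m\log m$.
\item[(ii)] $\Var\,U_0(B+g)\lesssim\log^2m$.
\item[(iii)] $\E\tr G^{11}_\eta(B+g)\le1$ for all $\eta>0$.
\item[(iv)] $\|\Psi(B)-\Psi(B')\|_1\lesssim m\|B-B'\|+\sqrt m\log m$ for all $B'$.
\item[(v)] $\E\tr g(B+g)^{-1}\le y_B+Cm^{-1/2}\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By unitary invariance and continuity we may take $B=\diag(b_k)$ with $b_k>0$.

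(i) Conjugation by diagonal unitaries shows that $\Psi(B)$ is diagonal. Fix $k$. Let $Y$ be $B+g$ without its $k$-th row, let $\xi$ be a unit vector in its kernel, and put $x_l:=|\xi_l|^2$. Then $(B+g)^{-1}_{kk}=\xi_k/(b_k\xi_k+(g\xi)_k)$. Given $\xi$, the variable $(g\xi)_k$ is complex Gaussian of variance $1/m$. Averaging over its phase gives $\Psi_{kk}=b_k\kappa_k$ with
\[
\kappa_k=b_k^{-2}\,\E\big(1-e^{-mb_k^2x_k}\big)\le\min(b_k^{-2},m\E x_k).
\]
For a fixed unit vector $\xi$, the vector $Y\xi$ is independent of the restriction of $Y$ to $\xi^\perp$. By the Kac--Rice formula, the density of $\ker Y$ on projective space is therefore proportional to
\[
\exp\Big(-m\sum_{l\ne k}b_l^2x_l\Big)\;\E\Big|\det\begin{pmatrix}Y\\ \xi^*\end{pmatrix}\Big|^2.
\]
The expectation is a nonnegative Hermitian form in $\xi$, invariant under diagonal unitaries. So it equals $\sum_lc_lx_l$ with $c_l\ge0$. The uniform measure on projective space makes $x$ uniform on the simplex. Integrating by parts along the vector field $x_kx_l(\partial_{x_l}-\partial_{x_k})$, we find for $l\ne k$
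\[
\E x_k=\E x_l+\E\frac{(c_k-c_l)x_kx_l}{\sum_jc_jx_j}+mb_l^2\,\E x_kx_l\le2\E x_l+mb_l^2\,\E x_kx_l.
\]
The resulting inequality is trivial for $l=k$. Divide it by $b_l^2+y$ and sum over $l$, to get $m\mathsf h_B(y)\E x_k\le2/y+m\E x_k$. This is the bound involving $\mathsf h_B$. Finally take $y=k/(4m)$. Either $b_k^2\ge y$ or $\mathsf h_B(y)\ge2$, and in both cases $\kappa_k\le8m/k$.

(ii) Let $g_t$ be a Brownian motion with $g_1=g$, and $\bar R:=\E[(B+g)^{-1}|g_t]$. By (i) and scaling, $\|\bar R\|_2^2\lesssim m\log m/(1-t)$. As in \eqref{eq:crude}, $\E\|\bar R\|_2\le m^C$, so also $\E\|\bar R\|_2^2\le m^C/\sqrt{1-t}$. By \eqref{eq:ito} the variance is $\frac2m\int_0^1\E\|\bar R\|_2^2\,dt\lesssim\log^2m$.

(iii) Let $g',g''$ be independent Ginibre matrices. The rows of $g'Y+\eta g''$ are i.i.d.\ Gaussian vectors with covariance proportional to $Y^*Y+\eta^2$. Hence, for every square matrix $Y$,
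\begin{equation}\label{eq:spherical}
U_\eta(Y)=\E\,U_0\big(Y+\eta\,(g')^{-1}g''\big).
\end{equation}
So $\zeta\mapsto\E U_\eta(\zeta B+g)$ is subharmonic. It is radial, hence nondecreasing in $|\zeta|$, and so $\Re\,\E\tr BR_\eta\ge0$, where $R_\eta=R_\eta(B+g)$. Gaussian integration by parts now gives
\[
\E(\tr G_\eta^{11})^2=\E\tr gR_\eta\le\E\tr(B+g)R_\eta\le1.
\]

(iv), (v) We compare $\phi$ with
\[
\phi_*(B):=\max_{y\ge1/m}\big[\log\det(B^*B+y)-my\big],
\]
where the maximum is attained at $y_B$. For $\omega>0$, the $t$-derivative of $\E U_{(1-t)\omega}(B+\sqrt t\,g)$ is $m\E[(\tr G^{11})^2-2\omega\tr G^{11}]\ge-m\omega^2$. Integrating over $[0,1]$ gives $\phi\ge\phi_*$. On the other hand, by Jensen's inequality and an expansion in principal minors,
\[
e^{\phi(B)}\le\E|\det(B+g)|^2=m\int_0^\infty e^{-my}\det(B^*B+y)\,dy.
\]
The integrand is at most $e^{\phi_*+1}$, and its logarithmic derivative is at most $-m/2$ for $y\ge2$. Thus
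\begin{equation}\label{eq:values}
0\le\phi-\phi_*\lesssim\log m.
\end{equation}

The gradient of $\phi_*$ is $\Psi_*(B):=(B^*B+y_B)^{-1}B^*$. Put $\kappa_k^*:=(b_k^2+y_B)^{-1}$ and $\Sigma_j:=\sum_k(\kappa_k^*)^j$, so that $\Sigma_1\le m$. If $B$ moves with unit speed in operator norm, then $|\dot y_B|\le2\Sigma_{3/2}/\Sigma_2$. Therefore
\[
\|\dot\Psi_*\|_1\le2\Sigma_1+2\Sigma_{3/2}^2/\Sigma_2\le4m,
\]
and $\|\Psi_*(B)-\Psi_*(B')\|_1\le4m\|B-B'\|$.

To compare the gradients, let $\delta:=m^{-1/2}$. Put $v_k:=0$ if $b_k<\delta$. Otherwise put $v_k:=\pm\max(1,1/b_k)$, with the sign of $\kappa_k-\kappa_k^*$. Consider $B(t):=\diag(b_ke^{tv_k})$ for $|t|\le\delta$. The function $\phi(B(t))$ is convex, because for complex $t$ it is subharmonic and depends only on $\Re t$. The second derivative of $\phi_*(B(t))$, with all quantities evaluated at $B(t)$, is at most
\[
4\sum_kv_k^2b_k^2\,y_B(\kappa_k^*)^2+\frac4{\Sigma_2}\Big(\sum_kv_kb_k^2(\kappa_k^*)^2\Big)^2\lesssim\sum_k(1+\kappa_k^*)\lesssim m.
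\]
By convexity and \eqref{eq:values}, the derivative of $(\phi-\phi_*)(B(t))$ at zero is at most $C(m\delta+\delta^{-1}\log m)$. This derivative equals $2\sum_k|v_k|b_k^2|\kappa_k-\kappa_k^*|$. For the indices with $b_k<\delta$ we use $\sum_k(\kappa_k+\kappa_k^*)\lesssim m\log m$. Altogether
\[
\sum_k(b_k+b_k^2)\,|\kappa_k-\kappa_k^*|\lesssim\sqrt m\log m.
\]
This bounds $\|\Psi-\Psi_*\|_1$ and proves (iv). It also proves (v), because $\E\tr g(B+g)^{-1}=1-\frac1m\sum b_k^2\kappa_k$, while $1-\frac1m\sum b_k^2\kappa_k^*=y_B\mathsf h_B(y_B)\le y_B$.
\end{proof}

\subsection{Ginibre components in boxes}
For an integer $\rho\ge1$, a \emph{$\rho$-box} is a product of $d$ arcs of $\ZZ/L\ZZ$ with lengths between $\min(\rho W,L)$ and $4\rho W$. If $Q$ is a $\rho$-box, Assumption~\ref{ass} gives
\begin{equation}\label{eq:nu}
S_{ij}\ge\frac{2\nu_Q^2}{|Q|}\quad\text{for } i,j\in Q,\qquad\text{where } \nu_Q^2:=c\,\rho^{-\alpha}\frac{|Q|}M.
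\end{equation}
So for any $\nu\le\nu_Q$, the matrix $X$ is the sum of $\nu g$ and an independent Gaussian matrix, where $g$ is a Ginibre matrix supported on $Q\times Q$.

\begin{lemma}\label{lem:box}
Let $Y=Y_0+\nu g$, where $g$ is a Ginibre matrix supported on $Q\times Q$ and $2\le m=|Q|\le N$. Assume that $Y_0$ is independent of $g$ and that $(Y_0)_{Q^c}$ is almost surely invertible. Let $\eta\ge0$.
\begin{enumerate}
\item[(a)] $\|\E_gR_\eta(Y)_Q\|_2^2\preceq m/\nu^2$ and $\Var_gU_0(Y)\preceq1$.
\item[(b)] If $Q$ is the whole index set and $\eta>0$, then $\E_g\tr G^{11}_\eta(Y)\le1/\nu$ and $\E_g(U_\eta-U_0)(Y)\le2m\eta/\nu$.
\item[(c)] Let $\Phi_0\le\Phi_1$ be functions of $V\in\CC^{Q\times Q}$. Suppose that each has the form $\mathrm{const}+\E\,U_\eta(Y+V)$, with its own $Y_0$ and $\eta$ but the same $\nu$. Let $\Psi_0,\Psi_1$ be the corresponding matrices $\E R_\eta(Y)_Q$. Then
\[
\|\Psi_1-\Psi_0\|_1\preceq\frac{\sqrt m}\nu\Big(1+\sqrt{\Phi_1(0)-\Phi_0(0)}\Big).
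\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Schur complement formula, $U_0(Y+V)$ equals $U_0(B+V/\nu+g)$ up to a term which does not involve $g$ or $V$. Here $B$ is a function of $Y_0$. By \eqref{eq:spherical}, $U_\eta(Y+V)$ is an average of such functions. So (a) and (b) follow from Lemma~\ref{lem:gin}(i)--(iii). For (c), choose a unitary $V$ with $\Tr(\Psi_1-\Psi_0)V=-\|\Psi_1-\Psi_0\|_1$. By Lemma~\ref{lem:gin}(iv), for $t>0$,
\[
0\le(\Phi_1-\Phi_0)(tV)\le(\Phi_1-\Phi_0)(0)-2t\|\Psi_1-\Psi_0\|_1+\frac{Cmt^2}{\nu^2}+\frac{Ct\sqrt m\log m}\nu.
\]
It remains to optimize in $t$.
\end{proof}

\subsection{Approximate null vectors}
We use the following result \cite[Theorem 2.1]{BBH}.

\begin{fact}\label{fact}
Let $A_0,A_1,\dots$ be finitely many self-adjoint matrices of size $m$. Let $\mathcal Z=A_0+\sum_{k\ge1}\gamma_kA_k$, with i.i.d.\ real standard Gaussians $\gamma_k$. Let $\mathcal Z_{\rm free}$ be obtained by replacing the $\gamma_k$ by a free semicircular family. Let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal Z$, and $\varsigma^2:=\|\sum_{k\ge1} A_k^2\|$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal Z$ is within distance $C(\sqrt{v\varsigma}\,(\log m)^{3/4}+vt)$ of the spectrum of $\mathcal Z_{\rm free}$, where $C$ is universal.
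\end{fact}

In our applications $v\lesssim M^{-1/2}$ and $\varsigma\lesssim1$. Taking $t=W^{1/4}$ makes the distance at most $W^{-1/5}$.

\begin{lemma}\label{lem:null}
Let $W^{-1/20}\le\delta\le1$ and $|z_1|,|z_2|\le4$. With probability at least $1-\exp(-W^{1/3})$:
\begin{enumerate}
\item[(a)] $\|X\|\le3$, and $\|(X-z_1)^{-1}\|\le1/\delta$ if $|z_1|\ge1+C\sqrt\delta$;
\item[(b)] all unit vectors $\xi_1,\xi_2$ with $\|(X-z_i)\xi_i\|\le\delta$ satisfy $|z_1-z_2|^2|\langle\xi_1,\xi_2\rangle|\lesssim\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_{ij},l'_{ij}$ be the creation operators of an orthonormal family on a full Fock space, and let $E_{ij}$ be the matrix units. The free model of $X$ is $\mathsf x=l_1+l_2^*$, where
\[
l_1:=\sum_{i,j}\sqrt{S_{ij}}\,E_{ij}\otimes l_{ij},\qquad l_2:=\sum_{i,j}\sqrt{S_{ij}}\,E_{ji}\otimes l'_{ij}.
\]
Since $S$ is doubly stochastic, $l_1$ and $l_2$ are isometries with orthogonal ranges. So $\|\mathsf x\|\le2$, and $\Pi:=1-l_1l_1^*-l_2l_2^*$ is a projection. Let $\xi$ be a unit vector with $\|(\mathsf x-z)\xi\|\le\delta'$. Then $l_2^*\xi=z\xi-l_1\xi+O(\delta')$. Inserting this in $1=\|l_1^*\xi\|^2+\|l_2^*\xi\|^2+\|\Pi\xi\|^2$ gives
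\[
\|l_1^*\xi-\bar z\xi\|^2+\|\Pi\xi\|^2\lesssim\delta'.
\]
In particular $|z|\le1+C\sqrt{\delta'}$. The same holds for $\mathsf x^*$, so (a) follows from Fact~\ref{fact} applied to $iH(X)$ and $iH(X-z_1)$. For two such vectors, with parameters $z_1,z_2$, these relations give
\begin{align*}
\langle\xi_1,\xi_2\rangle&=\langle l_1^*\xi_1,l_1^*\xi_2\rangle+\langle l_2^*\xi_1,l_2^*\xi_2\rangle+O(\delta')\\
&=\big[z_1\bar z_2+(\bar z_1z_2+1-|z_1|^2-|z_2|^2)\big]\langle\xi_1,\xi_2\rangle+O(\sqrt{\delta'}).
\end{align*}
The bracket equals $1-|z_1-z_2|^2$. This proves (b) in the free model, for every $\delta'>0$.

To transfer it, assume $z_1\ne z_2$. Let $Y:=(\mathsf x-z_1)\oplus(\mathsf x-z_2)$, let $J$ exchange the two summands, and put $\gamma:=C\sqrt\delta\,|z_1-z_2|^{-2}$. For a unit vector $\xi$ in the direct sum we have shown that
\[
|\langle\xi,J\xi\rangle|\le C|z_1-z_2|^{-2}\|Y\xi\|^{1/2}\le\gamma\,(1+\delta^{-2}\|Y\xi\|^2).
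\]
Consider the self-adjoint operator
\[
\mathcal Z_\mu:=\begin{pmatrix}\delta(\mu+J/\gamma)&Y^*\\Y&-\delta\end{pmatrix},\qquad\mu\ge2.
\]
Its Schur complement $\delta(\mu+J/\gamma+\delta^{-2}Y^*Y)$ is at least $\delta$, so $\|\mathcal Z_\mu^{-1}\|\lesssim\delta^{-3}\ll W^{1/5}$. Apply Fact~\ref{fact} on a grid of mesh $c\delta^2$ in $\mu\in[2,2+1/\gamma]$. With the required probability, the matrix obtained by replacing $\mathsf x$ by $X$ is invertible on this whole interval. Its Schur complement is positive at the right endpoint, hence also at $\mu=2$. Testing on $(\xi_1,e^{i\vartheta}\xi_2)$ gives $|\langle\xi_1,\xi_2\rangle|\le3\gamma$.
\end{proof}

\section{Regularization and Resampling: Proof of Lemmas~\ref{lem:reg} and~\ref{lem:high}}\label{sec:high}

For a matrix $K$ of size $2N$, let $\mathcal S[K]$ be the diagonal matrix with entries $\sum_kS_{ik}K^{22}_{kk}$ in the first block and $\sum_kS_{ik}K^{11}_{kk}$ in the second. Then $\E H(X)KH(X)=-\mathcal S[K]$ for deterministic $K$.

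\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) Gaussian integration by parts gives
\begin{equation}\label{eq:dyson}
\E\big[(\eta+H(-z)+\mathcal S[G])G\big]=1.
\end{equation}
By the Poincar\'e inequality, the entries of $G$ and $\mathcal S[G]$ have variance $O(\eta^{-4}/M)$. By translation invariance $\eta+\E\mathcal S[G]$ is a scalar $q'\in[\eta,2/\eta]$. Hence $(q'+H(-z))\E G_{ii}=1+O(\eta^{-4}/M)$, and so
\[
\frac\eta{q'}+\frac1{q'^2+|z|^2}=1+O(\eta^{-C}/M).
\]
The left side has derivative at most $-\eta^3/4$ on $(0,2/\eta]$. Thus $q'=q+O(\eta^{-C}/M)$, which gives (a).

(b) Let $v(\eta'):=\E\tr G^{11}_{\eta'}$. Then $v(\eta)\lesssim1$ by (a), and $\eta'v(\eta')$ is increasing in $\eta'$. Also $v(\eta')\le N^C$, by Lemma~\ref{lem:box}(b) with $Q=\TT$. So $\E(U_\eta-U_0)\le2N\int_0^\eta\min(C\eta/\eta',N^C)\,d\eta'\preceq N\eta$.

(c) Let $X^1,X^2$ be two copies of $X$ which share $X_t$ and have independent increments afterwards. Put $G_a:=G_\eta(X^a-z_a)$, with corresponding $\mathsf m_a,q_a,u_a$. Define a $2\times2$ matrix $\Xi_t$ by
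\[
\Xi_t^{ab}(i-j):=\E\,(G_1^{ab})_{ij}\overline{(G_2^{ab})_{ij}}.
\]
By \eqref{eq:ito}, the $t$-derivative of the covariance of $\E[U_\eta(X-z_1)|X_t]$ and $\E[U_\eta(X-z_2)|X_t]$ is
\begin{equation}\label{eq:dcov}
N\sum_xs(x)\big(\Xi_t^{12}+\Xi_t^{21}\big)(x)=\sum_p\lambda_p\Tr\big(\hat\Xi_t(p)J\big),\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Let $\Pi$ be the projection on the $j$-th coordinate of block $b$, and $K_j:=G_1\Pi G_2^*$. Then $\Xi_t^{ab}(i-j)=\E(K_j^{aa})_{ii}$. Integration by parts gives
\[
\E\big[(\eta+H(-z_1)+\mathcal S[G_1])K_j\big]=\E\big[(\Pi+t\,\mathcal S[K_j])G_2^*\big].
\]
Take the $2\times2$ block at $(i,i)$. We have $\sum_j\|(K_j)_{ii}\|\lesssim\eta^{-2}$ deterministically. So by (a) we may replace $\eta+\mathcal S[G_1]$ by $q_1$ and $(G_2^*)_{ii}$ by $\mathsf m_2^*$, with an error summable in $j$:
\[
\Xi_t=\mathcal KJ\,\delta_0+t\,\mathcal K\,(s*\Xi_t)+\mathcal E,\qquad
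\mathcal K:=u_1u_2\begin{pmatrix}z_1\bar z_2&q_1q_2\\q_1q_2&\bar z_1z_2\end{pmatrix},\qquad \sum_x\|\mathcal E(x)\|\lesssim\frac{\eta^{-C}}{\sqrt M}.
\]
Here $\|\mathcal K\|\le\sqrt{u_1u_2}\le1-\eta/2$. In Fourier space,
\[
\hat\Xi_t(p)=(1-t\lambda_p\mathcal K)^{-1}\mathcal KJ+\hat{\mathcal E}(p)+O\big(|\lambda_p|\eta^{-C}M^{-1/2}\big).
\]
Both errors contribute $O(n\eta^{-C}M^{-1/2})=O(n\eta)$ to \eqref{eq:dcov}: the first because $Ns(x)\lesssim n$, and the second because $\sum_p\lambda_p^2\lesssim n$. Integrating in time, the covariance is
\[
-\sum_p\log\det(1-t\lambda_p\mathcal K)+O(n\eta).
\]
Let $\mathcal K_0$ be the limit of $\mathcal K$ as $\eta\to0$. Then $\det(1-\lambda\mathcal K_0)=P_\lambda(z_1,z_2)$, and by \eqref{eq:q}, $\|t\mathcal K-\mathcal K_0\|\lesssim\delta:=\eta^{1/3}+1-t$. For $|\lambda|\le1/2$,
\[
\log\det(1-t\lambda\mathcal K)-\log P_\lambda=\lambda\Tr(\mathcal K_0-t\mathcal K)+O(\lambda^2\delta).
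\]
There are $O(n)$ momenta with $|\lambda_p|>1/2$, and $\sum_p\lambda_p\lesssim n$. So the differences with $|\lambda_p|\le1/2$ sum to $O(n\delta)$. For $|\lambda|>1/2$ the two determinants differ by $O(\delta)$, and $\det(1-t\lambda\mathcal K)\ge\eta^2/4$. Also, since $P_\lambda\ge|\lambda z_1^\sharp-z_2^\sharp|^2$, the set $\{P_\lambda\le y\}$ has measure $O(y)$ in $(4\D)^2$. Splitting at $y=\sqrt\delta$, the difference of the logarithms has $L^1$ norm $\preceq\sqrt\delta$. Integration against $\Delta f(z_1)\overline{\Delta f(z_2)}$ proves (c).
\end{proof}

The proof of Lemma~\ref{lem:high} uses two mechanisms. In a large volume, averaging a single Ginibre component smooths the determinant in all the entries of a box, and it costs only a logarithmic variance. In a small volume, the contributions of different $z$ are almost orthogonal.

\begin{proof}[Proof of Lemma~\ref{lem:high}]
\emph{Case 1: $n\ge\eps^{-1/(4\alpha)}$.} By Minkowski's inequality it suffices to treat $U_0$ at a fixed $z$. By \eqref{eq:ito} and translation invariance,
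\[
\E\big|U_0-\E[U_0|X_{1-\eps}]\big|^2=N\sum_xI(x),\qquad I(x):=2s(x)\int_{1-\eps}^1\E\big|\E[(R_0)_{0x}|X_t]\big|^2dt.
\]
Let $\rho\le L/W$ be a power of two, and let $Q$ be a cube of side $\min(2\rho W,L)$. Write $X_t=X_t'+\nu_Qg_t$ with independent Brownian motions, where $g=g_1$ is a Ginibre matrix on $Q\times Q$. Then $\E[(R_0)_{ji}|X_t]$ is the derivative of $\E[U_0|X'_t,g_t]$ with respect to $(X_t')_{ij}$.

Split $U_0=(U_0-\E_gU_0)+\E_gU_0$. The first part has variance $\preceq1$ by Lemma~\ref{lem:box}(a). We apply \eqref{eq:ito} to it, in the variables $(X',g)$, noting that $X'_{ij}$ has variance at least $S_{ij}/2$. The gradient of the second part is $\E_gR_0$, whose restriction to $Q$ is bounded by Lemma~\ref{lem:box}(a). For every set $E\subset\{|x|\le\rho W\}$ we obtain
\[
\sum_{i,j\in Q,\ i-j\in E}I(i-j)\preceq1+\eps\,\frac{|Q|}{\nu_Q^2}\max_Es.
\]
Each $x\in E$ occurs at least $\rho^dM$ times on the left. Hence
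\[
N\sum_{x\in E}I(x)\preceq n\rho^{-d}\big(1+\eps\rho^\alpha M\max_Es\big).
\]
Let $\rho_0$ be the largest power of two not exceeding $\min(\eps^{-1/\alpha},L/W)$. We use $E=\{|x|\le\rho_0W\}$ for $\rho=\rho_0$, and $E=\{\rho W/2<|x|\le\rho W\}$ for larger $\rho$. These sets cover $\TT$, and in each case the bracket is bounded. The total is $\preceq n\rho_0^{-d}\lesssim1+n\eps^{d/\alpha}\lesssim n\eps^c$.

\emph{Case 2: $n<\eps^{-1/(4\alpha)}$.} By \eqref{eq:nu} we may write $X_t=X_t'+\nu g_t$, with $\nu:=\eps^{1/4}$ and $g=g_1$ a Ginibre matrix on the whole torus. By \eqref{eq:ito} and Lemma~\ref{lem:box}(a), $\E_gF_0$ differs from its conditional expectation at time $1-\eps$ by $\preceq\eps n/\nu^2=n\eps^{1/2}$ in mean square. It remains to prove that $\E\,\Var_gF_0\preceq\nu^c$.

Put $\bar R_a:=\E[(X-z_a)^{-1}|X_1',g_t]$ for $a=1,2$. By \eqref{eq:ito} and Lemma~\ref{lem:box}(a),
\[
\Cov_g\big(U_0(X-z_1),U_0(X-z_2)\big)=\frac{2\nu^2}N\int_0^1\E_g\,\Re\Tr\bar R_2^*\bar R_1\,dt,\qquad
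\frac{\nu^2}N\int_0^1\E_g\|\bar R_a\|_2^2\,dt\preceq1.
\]
Let $\Pi_a$ be the projection on the right singular vectors of $X_1'+\nu g_t-z_a$ with singular values at most $\sqrt\nu$. Lemma~\ref{lem:gin}(i) gives $\|(1-\Pi_a)\bar R_a\|\le\nu^{-1/2}$. So
\[
|\Tr\bar R_2^*\bar R_1|\le\|\Pi_1\Pi_2\|\,\|\bar R_1\|_2\|\bar R_2\|_2+\sqrt{N/\nu}\,\big(\|\bar R_1\|_2+\|\bar R_2\|_2\big).
\]
The last term contributes $\preceq\sqrt\nu$ to the covariance. If $\|g-g_t\|\le3$, then unit vectors $\xi$ in the range of $\Pi_a$ satisfy $\|(X-z_a)\xi\|\le4\sqrt\nu$. So for each $t$, Lemma~\ref{lem:null}(b) gives $\|\Pi_1\Pi_2\|\lesssim\nu^{1/4}|z_1-z_2|^{-2}$ outside an event of probability $2\exp(-W^{1/3})$. That event contributes at most $N^C\exp(-W^{1/3}/3)$, by H\"older's inequality, \eqref{eq:crude} and the deterministic bound $\|\bar R_a\|_2\le N^C(1-t)^{-1/2}$. Therefore
\[
\E\,\Var_gF_0\preceq\sqrt\nu+\iint_{(4\D)^2}\min\big(1,\nu^{1/4}|z_1-z_2|^{-2}\big)\,d^2z_1\,d^2z_2\lesssim\nu^{1/8}.\qedhere
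\]
\end{proof}

\section{Removing the Regularization: Proof of Lemma~\ref{lem:low}}\label{sec:low}

We use the parameters \eqref{eq:param}. The exponents $c,C$ in this section do not depend on $C_1,C_2,c_0$.

\subsection{Reduction to one box}
Partition $\TT$ into a grid of $r$-boxes. Let $A$ be obtained from $X_{1-\eps}$ by deleting the entries which join different boxes. Then $X=A+X'$, where $X'$ is independent of $A$ and has variances $S'_{ij}\in[\eps S_{ij},S_{ij}]$. We shall prove that for each box $Q$ of the partition, with $m:=|Q|$,
\begin{equation}\label{eq:goal}
\E\big\|\E[(R_0-R_\eta)_Q\,|\,A]\big\|_2^2\preceq m/r\qquad\text{if } |z|\ge1/r\text{ and }\big||z|-1\big|\ge1/r.
\end{equation}

Let us first deduce the lemma. For $\eta'\in\{0,\eta\}$ put $I(x):=s(x)\,\E|\E[(R_{\eta'})_{0x}|X_{1-\eps}]|^2$. We apply Lemma~\ref{lem:box}(a) to the Ginibre components of $X-X_{1-\eps}$, and count pairs as in Case 1 above. For powers of two $\rho\le L/W$ this gives
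\[
N\sum_{\rho W/2<|x|\le\rho W}I(x)\preceq\frac n{\eps\rho^{d}},
\]
where for $\rho=1$ all $|x|\le W$ are included. By the Poincar\'e inequality, $\bar U:=\E[U_0-U_\eta|X_{1-\eps}]$ has variance $\preceq n/\eps$ for every $z$. At most $dN|x|/(rW)$ pairs $(i,i+x)$ join different boxes. So the Poincar\'e inequality in these entries gives $\E\,\Var(\bar U|A)\preceq n/(\eps r)$. For $z$ as in \eqref{eq:goal}, the Poincar\'e inequality in $A$ gives $\Var\,\E[\bar U|A]\preceq n/r$. The remaining $z$ form a set of area $O(1/r)$. Minkowski's inequality now proves Lemma~\ref{lem:low}.

If $|z|\ge1+1/r$, Lemma~\ref{lem:null}(a) gives $\|R_0-R_\eta\|\lesssim\eta^2r^6$ outside an event of probability $\exp(-W^{1/3})$. By \eqref{eq:crude}, this event contributes at most $N^C\exp(-W^{1/3}/3)$ in $L^1$ to the conditional expectation in \eqref{eq:goal}. That conditional expectation is bounded by $N^C$, by Lemma~\ref{lem:box}(a), so \eqref{eq:goal} follows in this case.

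From now on $1/r\le|z|\le1-1/r$. Put $\theta_i:=\sum_jS'_{ij}\in[\eps,1]$, $\theta:=\diag(\theta_i)_{i\in Q}$, and
\[
G_*:=\big(q_0\theta+H(A_Q-z)\big)^{-1},\qquad R_*:=G_*^{21},
\]
where $\theta$ acts on both blocks. Note that $1/r\le q_0\theta_i\le1$, so $\|G_*\|\le r$. We show that both terms in \eqref{eq:goal} are close to $R_*$.

If $L\ge4\ell W$, let $\Lambda$ be a cube of side $\ell W$. Let $\Lambda'$ be the set of its points at distance more than $\sqrt\ell\,W$ from $\Lambda^c$. The position of $\Lambda$ is chosen below, with $Q\subset\Lambda'$. We call an entry $(i,j)$ \emph{long} if $|i-j|>\sqrt\ell\,W$. Let $X^\circ$ be $X$ with the long entries between $\Lambda$ and $\Lambda^c$ deleted. The Schur complement of $X^\circ-z$ onto $\Lambda$ is
\[
Y:=X_\Lambda-z+B,\qquad B:=-X^\circ_{\Lambda\Lambda^c}(X_{\Lambda^c}-z)^{-1}X^\circ_{\Lambda^c\Lambda}.
\]
The boundary condition $B$ is independent of $X_\Lambda$, and its rows and columns in $\Lambda'$ vanish. If $L<4\ell W$, we take $\Lambda=\Lambda'=\TT$, $X^\circ=X$ and $B=0$. In both cases $\Lambda$ is an $\ell$-box. Set
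\[
G:=G_\eta(Y),\qquad\mathcal A:=\sigma(A,X_{\Lambda^c}).
\]

\subsection{The boundary condition is forgotten}
We claim that
\begin{equation}\label{eq:forget}
\E\big\|\E[(R_\eta)_Q|A]-R_*\big\|_2^2+\E\big\|\E[G^{21}_Q|\mathcal A]-R_*\big\|_2^2\preceq m\,r^C\ell^{-c}.
\end{equation}

Let $\mathcal B$ be generated by the entries of $A$ and $X'$ outside $\Lambda\times\Lambda$. Put $v_i:=\E[G^{11}_{ii}|\mathcal B]$ and $w_i:=\E[G^{22}_{ii}|\mathcal B]$, which are functions of $B$. Given $\mathcal B$, the entries of $G$ have variance $O(\eta^{-4}/M)$. We integrate by parts in $X'_\Lambda$, as in \eqref{eq:dyson}, and use that $A$ is block diagonal. This gives
\begin{equation}\label{eq:sub}
\E[G_Q|A,\mathcal B]=\big(\Omega+H(A_Q-z)\big)^{-1}+\mathcal E,\qquad\E\|\mathcal E\|_2^2\lesssim m\eta^{-8}/M,
\end{equation}
where $\Omega=\Omega^1\oplus\Omega^2$ is diagonal, with
\[
\Omega^1_i:=\eta+\sum_{j\in\Lambda}S'_{ij}w_j,\qquad\Omega^2_i:=\eta+\sum_{j\in\Lambda}S'_{ij}v_j.
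\]
The same identity holds for $G_\eta(X-z)$ on the whole torus, with trivial $\mathcal B$. There $\Omega=q_0\theta+O(\eta^{1/3})$ by Lemma~\ref{lem:reg}(a) and \eqref{eq:q}. This bounds the first term of \eqref{eq:forget}, and also the second if $\Lambda=\TT$. So let $\Lambda\ne\TT$.

\emph{The Dyson equation in $\Lambda'$.} Fix $B$. For $i\in\Lambda'$ put
\[
a_i:=\eta+\sum_{j\in\Lambda}S_{ij}v_j,\qquad b_i:=\eta+\sum_{j\in\Lambda}S_{ij}w_j,\qquad u_i:=\frac1{a_ib_i+|z|^2}.
\]
Integration by parts in $X_\Lambda$ gives $v_i=u_ia_i+O(\eta^{-C}/M)$ and $w_i=u_ib_i+O(\eta^{-C}/M)$. These errors are much smaller than $\eta^2$. We keep $a_i,b_i$ and redefine $v_i:=u_ia_i$, $w_i:=u_ib_i$ on $\Lambda'$. This changes $\Omega$ by a relative amount $O(\eta)$. Until \eqref{eq:entropy}, unspecified sums run over $\Lambda'$. We now have the exact system
\[
v_i=u_ia_i,\qquad w_i=u_ib_i,\qquad a_i=\beta_i+\sum_jS_{ij}v_j,\qquad b_i=\beta_i'+\sum_jS_{ij}w_j.
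\]
Here $\beta_i$ is within a factor two of $\eta+\sum_{j\in\Lambda\setminus\Lambda'}S_{ij}v_j$, and similarly for $\beta_i'$. The logarithms of $a_i,b_i,u_i,v_i,w_i$ are $O(\log W)$.

Call $i$ \emph{deep} if its distance from the complement of $\Lambda'$ exceeds $\ell^{3/4}W$. All but a fraction $O(\ell^{-1/4})$ of the sites are deep. By Lemma~\ref{lem:box}(b), the sums of $v_j$ and $w_j$ over $\Lambda\setminus\Lambda'$ are at most $|\Lambda|/\nu_\Lambda\lesssim M\ell^{(\alpha+d)/2}$. Hence, for deep $i$,
\[
\beta_i+\beta_i'\lesssim\eta+\ell^{-3\alpha/4+(\alpha+d)/2}\lesssim1/\ell.
\]

\emph{The sources carry little flow.} Let $\mathcal F_{ij}:=w_iS_{ij}v_j$ and $\mu_i:=1-|z|^2u_i\in[0,1]$. Then
\begin{equation}\label{eq:flow}
\mu_i=a_iw_i=b_iv_i=\beta_iw_i+\sum_j\mathcal F_{ij}=\beta_i'v_i+\sum_j\mathcal F_{ji}.
\end{equation}
Let $E:=\{i:v_i\ge w_i\}$. For $i\in E$ and $j\notin E$ we have $\mathcal F_{ij}\le\mathcal F_{ji}$. Summing \eqref{eq:flow} over $E$ and over its complement gives
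\[
\sum_{i\in E}\beta_i'v_i\le\sum_{i\in E}\beta_iw_i,\qquad\sum_{i\notin E}\beta_iw_i\le\sum_{i\notin E}\beta_i'v_i.
\]
Each term on the right sides is at most one. It also contains the factor $\min(v_i,w_i)\le u_i\sqrt{a_ib_i}\le1/(2|z|)\le r$, so it is $O(r/\ell)$ if $i$ is deep. Therefore
\begin{equation}\label{eq:sources}
\sum_i(\beta_iw_i+\beta_i'v_i)\lesssim r\ell^{-1/4}|\Lambda'|.
\end{equation}

\emph{The entropy inequality.} Put $x_{ij}:=v_j/a_i$, so that $\mathcal F_{ij}=\mu_iS_{ij}x_{ij}$ and $\sum_jS_{ij}x_{ij}=1-\beta_i/a_i$. Let $\mathcal R$ denote any quantity with $|\mathcal R|\preceq r\ell^{-1/4}|\Lambda'|$. By \eqref{eq:flow}, \eqref{eq:sources} and $x\log x\ge x-1$,
\begin{equation}\label{eq:ent1}
\sum_i\mu_i\log u_i=\sum_{i,j}\mathcal F_{ij}\log x_{ij}+\mathcal R\ge\sum_{i,j}\mu_iS_{ij}(x_{ij}-1)+\mathcal R\ge-\sum_i\beta_iw_i+\mathcal R=\mathcal R.
\end{equation}
Next, $S$ is symmetric and $\sum_{i\in\Lambda',j\notin\Lambda'}S_{ij}\lesssim|\Lambda'|/\ell$. So $\sum_{i,j}S_{ij}\log x_{ij}=\sum_i\log u_i+\mathcal R$, and
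\begin{equation}\label{eq:ent2}
\sum_iD_i=-\sum_i\log u_i+\mathcal R,\qquad D_i:=\frac{\beta_i}{a_i}+\sum_jS_{ij}(x_{ij}-1-\log x_{ij})\ge0.
\end{equation}
The same identity holds for $D_i'$, defined with $(w,b,\beta')$ in place of $(v,a,\beta)$. Insert $\mu_i=q_0^2-|z|^2(u_i-1)$ in \eqref{eq:ent1} and use \eqref{eq:ent2}. We get
\[
q_0^2\sum_iD_i+|z|^2\sum_i(u_i-1)\log u_i\le\mathcal R,
\]
and likewise with $D_i'$. All terms on the left are nonnegative. Thus, for every boundary condition $B$,
\begin{equation}\label{eq:entropy}
\frac1{|\Lambda'|}\sum_i\mathcal D_i\preceq r^3\ell^{-1/4},\qquad\mathcal D_i:=D_i+D_i'+(u_i-1)\log u_i.
\end{equation}

\emph{Conclusion of \eqref{eq:forget}.} By \eqref{eq:entropy} there is a deterministic deep site $o$ with $\E\mathcal D_o\preceq r^3\ell^{-1/4}$. The law of $\mathcal D_o$ does not involve the partition into boxes. So we may translate $\Lambda$ and $o$ together to have $o\in Q$, and this fixes the position of $\Lambda$.

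Suppose that $\mathcal D_o\le\ell^{-1/8}$. We have $x-1-\log x\gtrsim\min(|x-1|,|x-1|^2)$, and $S'_{ij}\lesssim r^\alpha S_{oj}$ for all $i\in Q$ and $j\in\TT$. Also $\sum_{j\notin\Lambda'}S_{oj}\lesssim1/\ell$. It follows that, for all $i\in Q$,
\[
\Big|\frac{\Omega^1_i}{b_o}-\theta_i\Big|+\Big|\frac{\Omega^2_i}{a_o}-\theta_i\Big|+|a_ob_o-q_0^2|\lesssim r^\alpha\ell^{-1/16}.
\]
The $21$ block of $(\Omega+H(A_Q-z))^{-1}$ does not change when $\Omega$ is replaced by $\gamma\Omega^1\oplus\gamma^{-1}\Omega^2$. Taking $\gamma=\sqrt{a_o/b_o}$, we see that this block is within $r^C\ell^{-c}$ of $R_*$ in operator norm. The complementary event belongs to $\mathcal B$ and has probability $\preceq r^3\ell^{-1/8}$. On it we use $\|\E[G_Q^{21}|A,\mathcal B]\|_2^2\preceq mr^C$, which holds by Lemma~\ref{lem:box}(a). Since $\mathcal A\subset\sigma(A,\mathcal B)$, \eqref{eq:sub} now gives \eqref{eq:forget}.

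\subsection{Comparison in trace norm}
We next show that
\begin{equation}\label{eq:trace}
\E\big\|\E[(R_0)_Q|\mathcal A]-R_*\big\|_1\preceq m\,r^C\ell^{-c}.
\end{equation}
The first step is to bound the cost of deleting the long entries across the boundary:
\begin{equation}\label{eq:cut}
\E\,U_0(X-z)-\E\,U_0(X^\circ-z)\preceq M\ell^{-1/2}.
\end{equation}
We may assume $\Lambda\ne\TT$. Multiply each $X_{ij}$ by $e^{t_{ij}}$. By subharmonicity and phase invariance, $\E U_0$ is a convex function of the real variables $t_{ij}$, nondecreasing in each. Its partial derivatives at $t=0$ have the form $\iota(i-j)\ge0$. Let $\mathcal I$ be the sum of $\iota(x)$ over $|x|>\sqrt\ell\,W$. Let $X^+$ be $X$ with all long entries multiplied by $e$, and put $\eta_1:=\ell^{-3d/2}$. We use convexity, the bound $|\bar\partial_{ij}\partial_{ij}U_{\eta_1}|\le\eta_1^{-2}$, Lemma~\ref{lem:reg}(b) and $\alpha\ge10d$ to get
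\[
N\mathcal I\le\E\,U_{\eta_1}(X^+-z)-\E\,U_0(X-z)\preceq N\big(\ell^{(d-\alpha)/2}\eta_1^{-2}+\eta_1\big)\lesssim N\ell^{-3d/2}.
\]
Now multiply the long entries between $\Lambda$ and $\Lambda^c$ by $\delta\in(0,1)$. By convexity, $\E U_0$ decreases by at most $2|\Lambda|\,\mathcal I\log(1/\delta)$. Passing from $\delta$ to zero changes the Schur complement onto $\Lambda$ by a matrix of expected norm at most $\delta N^C$, by independence and \eqref{eq:crude} for $X_{\Lambda^c}$. By Lemma~\ref{lem:box}(a) for the box $\Lambda$, this changes $\E U_0$ by at most $\delta N^C$. Choosing $\delta=N^{-C}$ proves \eqref{eq:cut}.

For $V\in\CC^{Q\times Q}$ consider
\begin{gather*}
\Phi(V):=\E[U_0(X-z+V)|\mathcal A],\qquad\Phi^\circ(V):=\E[U_0(X^\circ-z+V)|\mathcal A],\\
\Phi^\eta(V):=\E[U_\eta(Y+V)|\mathcal A]+U_0(X_{\Lambda^c}-z).
\end{gather*}
The deleted entries are independent of $\mathcal A$ and $X^\circ$. Averaging over their common phase gives $\Phi\ge\Phi^\circ$. The Schur complement formula gives $\Phi^\eta\ge\Phi^\circ$. By \eqref{eq:cut} and Lemma~\ref{lem:box}(b), both differences have expectation $\preceq M\ell^{-1/2}$ at $V=0$. The matrix $X'$ has a Ginibre component $\nu g'$ on $Q\times Q$, independent of $\mathcal A$, with $\nu:=\sqrt\eps\,\nu_Q\ge r^{-C}$. Two applications of Lemma~\ref{lem:box}(c), conditionally on $\mathcal A$, give
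\[
\E\big\|\E[(R_0)_Q-G_Q^{21}|\mathcal A]\big\|_1\preceq m\,r^C\ell^{-1/4}.
\]
With \eqref{eq:forget}, this proves \eqref{eq:trace}.

\subsection{From the trace norm to the Hilbert--Schmidt norm}
Write $(R_0)_Q=\nu^{-1}(\tilde B+g')^{-1}$, where $\nu\tilde B$ is the Schur complement of $X-z-\nu g'$ onto $Q$. We show that $\tilde B$ has enough small singular values for Lemma~\ref{lem:gin}(i) to give a bound in operator norm.

The matrix $A_Q$ also contains a Ginibre component $\nu g$. The pairs $(X,g)$ and $(X,g')$ have the same law, and $g$ is independent of $X$ given $\mathcal A$. By Lemma~\ref{lem:gin}(v),
\begin{equation}\label{eq:yB}
\E[y_{\tilde B}|X_{\Lambda^c}]+Cm^{-1/2}\log m\ge\nu\,\E\big[\tr g'(R_0)_Q\,\big|\,X_{\Lambda^c}\big]=\nu\,\E\big[\tr\big(g\,\E[(R_0)_Q|\mathcal A]\big)\,\big|\,X_{\Lambda^c}\big].
\end{equation}
By \eqref{eq:trace}, replacing $\E[(R_0)_Q|\mathcal A]$ by $R_*$ costs $\preceq r^C\ell^{-c}$ in $L^1$. Here the event $\|g\|>3$ is negligible, by the deterministic bound of Lemma~\ref{lem:box}(a). The pair $(g,R_*)$ is independent of $X_{\Lambda^c}$, and integration by parts gives
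\[
\E\tr gR_*=\nu\,\E\big[\tr G_*^{11}\,\tr G_*^{22}\big]\gtrsim\nu/r^2.
\]
Indeed, by Jensen's inequality both traces are at least $(1+r\tr|A_Q-z|^2)^{-1}$, and $\E\tr|A_Q-z|^2\le2$. By \eqref{eq:yB} and Markov's inequality, there is thus $y_0=r^{-C}$ such that $\E[y_{\tilde B}|X_{\Lambda^c}]\ge4y_0$ outside an event of probability $\preceq r^C\ell^{-c}$.

Condition on such a value of $X_{\Lambda^c}$. Since $y_{\tilde B}\le1$, we have $y_{\tilde B}\ge2y_0>1/m$ with probability at least $2y_0$. In that case $\mathsf h_{\tilde B}(y_{\tilde B})=1$, and $-\mathsf h_{\tilde B}'\ge\mathsf h_{\tilde B}^2$ gives $\mathsf h_{\tilde B}(y_0)\ge1+y_0$.

Moreover, $\mathsf h_{\tilde B}(y_0)$ is concentrated. The matrix $\tilde B$ is a function of at most $2|\Lambda|$ independent vectors: the rows of $X-\nu g'$ indexed by $\Lambda$, and the columns of $X_{\Lambda^c\Lambda}$. Resampling one of them changes $\tilde B$ by a matrix of rank at most one. By interlacing, it changes $\mathsf h_{\tilde B}(y_0)$ by at most $1/(my_0)$. The Efron--Stein inequality bounds the conditional variance by $|\Lambda|/(my_0)^2\le\ell^C/M$. Chebyshev's inequality shows first that the conditional mean is at least $1+3y_0/4$, and then that
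\[
\Prob\big(\mathsf h_{\tilde B}(y_0)<1+y_0/2\big)\preceq r^C\ell^{-c}.
\]

By Lemma~\ref{lem:gin}(i), we may therefore write $\E_{g'}(R_0)_Q=K_1+K_2$, with $\|K_1\|\le2/(\nu y_0)\le r^C$ and $\E\|K_2\|_2^2\preceq mr^C\ell^{-c}$. Apply the inequality $\|K\|_2^2\le\|K\|\|K\|_1$ to $K=\E[K_1|\mathcal A]-R_*$. Using \eqref{eq:trace} and $\|K_2\|_1\le\sqrt m\|K_2\|_2$, we obtain
\[
\E\big\|\E[(R_0)_Q|\mathcal A]-R_*\big\|_2^2\preceq m\,r^C\ell^{-c}.
\]
Since $R_*$ is a function of $A$, the same bound holds with $A$ in place of $\mathcal A$. Together with \eqref{eq:forget}, this proves \eqref{eq:goal} once $C_1$ is large enough. The proof of Lemma~\ref{lem:low} is complete. \qed

\end{document}
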